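# Resilience of Sampled Interconnected Systems under Uniformly Random Replay: A Sharp Linear Criterion and a Nonlinear Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay attacker needs no plant model: it can resend a randomly chosen piece of its recording. This paper asks when a sampled interconnected control loop survives an unending sequence of such anomalies. The anomaly patterns are independent and identically distributed over frames of fixed length, and each lag is uniform over the whole record. The linearized loop is assumed to be exponentially stable when replayed samples are replaced by zeros. Three indices are introduced, which measure the mean, the energy and the peak of the response to one replay. For linear loops, the state is almost surely bounded if all three are below one. It is almost surely unbounded, for generic initial records, if any of them exceeds one. No index is redundant. In the bounded case, the time-averaged energy generically decays as a power of time with an explicit exponent. For uncertain nonlinear loops, the same test on the linearization gives resilience with a quantified probability, provided that the uncertainty is small and the initial record lies in the domain of attraction of a delay-free switched system.

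## I. Introduction

The controllers of a large cyber-physical system exchange measurements over a network, where an intruder can record them and send them again. Each replay disturbs the plant. The disturbance is recorded in turn and may be replayed later. Long-term survival therefore depends on how these echoes reproduce.

### A. A glimpse of earlier work

Much of the replay literature concerns detection, from the watermarking of Mo and Sinopoli [2] to recent nonlinear designs [3]. Tolerance of replay is studied in [4] for receding-horizon control and in [5] for centralized adaptive control. Its quantification by attack duration parallels the theory of denial of service [6].

Wang, Li, Parisini and Zhao [1] ask how long an uncertain nonlinear interconnected system can survive replay that it never detects. They propose a bound on the anomaly duration for asymptotic stability and, as an alternative, a bound on the resting time for boundedness. These are sufficient conditions, and they tighten as subsystems are added. The lag in [1] is described as randomly selected, but its distribution plays no part in the analysis.

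Existing delay theory does not locate the boundary for random lags over a growing record. Bounded random delays lead to jump linear systems [7]. Their almost-sure stability is governed by a Lyapunov exponent, which is in general not computable [8]. For unbounded delays, exact tests are known under positivity assumptions [9], [10].

The closest mathematical relative of the problem is the Ulam–Kac sequence $X_{h+1}=X_h+X_{U_h}$, where $U_h$ is uniform over the past [11]. Moments of this sequence and of scalar variants are studied in [12]–[14]. Power laws driven by an empirical mean are familiar from urns and the elephant random walk [15]. Moment exponents of the kind used below occur in mean-field kinetic models [16]. To the author's knowledge, an almost-sure boundedness criterion for matrix recursions of this type has not been given.

### B. Objectives and contributions

This paper takes the random lag of [1] literally and gives it the uniform distribution. The loop is sampled, the controller is given, and the anomaly patterns are independent and identically distributed (i.i.d.). The linearized loop is assumed to tolerate the replacement of replayed samples by zeros. The contributions are as follows.

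- For linear loops, three indices $\sigma_1,\sigma_2,\sigma_\infty$ decide almost-sure boundedness for generic initial records, unless their maximum is exactly one. Below the threshold, the accumulated energy is generically $t^{\beta+o(1)}$, where $\beta=\max\{\sigma_2,2\sigma_1-1\}$.
- For nonlinear loops with small relative uncertainty, resilience with a quantified probability follows from the indices of the linearization and the attractivity of a deterministic switched system. No global Lipschitz condition is needed. A partial converse is also proved.
- Closed-form examples show that each index can fail alone. In one of them, anomalies lasting one sample make the state unbounded for every resting time, although its time-averaged energy tends to zero.

Section II formulates the problem. Section III constructs the indices and two tools. Section IV proves the resilience conditions. Section V gives examples, and Section VI concludes.

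**Notations:** $|\cdot|$ is the Euclidean or induced norm, and $|y|_P^2=y^TPy$. The letters $c,C$ denote positive constants that may change between lines. Unless a fixed sample path is under discussion, they are deterministic.

## II. Assumptions and Problem Formulation

### A. Model description

Consider $M$ subsystems with joint state $x=\mathrm{col}\{x_1,\dots,x_M\}\in\mathbb R^n$ and sampled closed loop

$$x(k+1)=F(x(k),y(k))+\eta(k).\tag{1}$$

Here $y=\mathrm{col}\{y_1,\dots,y_M\}$, and $y_i$ is the copy of $x_i$ delivered by the network. The map $F$ contains the plants, their interconnections and the distributed controller. The term $\eta$ is the modeling uncertainty.

**Assumption 1.** $F$ is locally Lipschitz, $F(0,0)=0$, and $F$ is differentiable at the origin. For some $\varepsilon\in[0,1]$,
$$|\eta(k)|\le\varepsilon\,(|x(k)|+|y(k)|).$$
The uncertainty may depend on past and current anomalies, but not on future ones.

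### B. Network anomaly

Fix a frame length $T\ge1$ and put $t_h=(h+1)T$. Frame $h$ consists of the samples $t_h,\dots,t_{h+1}-1$. Anomalies occur in the frames $h\ge h_0$, where $h_0\ge2$. The *initial record* $x(0),\dots,x(t_{h_0})$ is deterministic and arbitrary. For example, it may be an anomaly-free transient.

The anomaly in frame $h$ has a pattern $\mathcal I_h\subset\{1,\dots,M\}\times\{0,\dots,T-1\}$ and a single lag $\tau_h$:

$$y_i(t_h+l)=\begin{cases}x_i(t_h+l-\tau_h),&(i,l)\in\mathcal I_h,\\ x_i(t_h+l),&\text{otherwise.}\end{cases}\tag{2}$$

The pattern specifies which subsystems are affected, when, and for how long. A fixed duration $t_d$ and resting time $t_r$ correspond to $T=t_d+t_r$.

**Assumption 2.** The patterns are i.i.d. The lags are independent of each other and of the patterns, and $\tau_h$ is uniform on $\{T+1,\dots,t_h\}$.

### C. Frame representation

Define the overlapping blocks
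$$Y_j=\mathrm{col}\{x(jT),\dots,x((j+2)T)\}\in\mathbb R^d,\qquad d=(2T+1)n.$$
The initial record consists of $Y_0,\dots,Y_{h_0-1}$.

Write $t_h-\tau_h=U_hT+\varphi_h$. Then $U_h$ is uniform on $\{0,\dots,h-1\}$, the phase $\varphi_h$ is uniform on $\{0,\dots,T-1\}$, and the two are independent. The variables $\omega_h=(\mathcal I_h,\varphi_h)$ are i.i.d. Let $\Omega$ be their finite support.

The samples replayed in frame $h$ belong to $Y_{U_h}$, and $Y_{h-1}$ ends with $x(t_h)$. Iterating (1) over one frame gives

$$Y_h=f_{\omega_h}(Y_{h-1},Y_{U_h})+\tilde\eta_h,\qquad |\tilde\eta_h|\le C\varepsilon(|Y_{h-1}|+|Y_{U_h}|),\tag{3}$$

with $C$ uniform on bounded sets. Each $f_\omega$ is locally Lipschitz, vanishes at the origin and is differentiable there. Denote its two partial derivatives at the origin by $A_\omega,B_\omega$, and write $A_h=A_{\omega_h}$, $B_h=B_{\omega_h}$.

Let $\mathfrak F_h$ be the information at the end of frame $h$, and let $\mathbb E_h=\mathbb E[\,\cdot\,|\mathfrak F_h]$.

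**Assumption 3.** There is $\alpha\in(0,1)$ such that every product of $k$ matrices $A_\omega$, $\omega\in\Omega$, has norm at most $C\alpha^k$.

In words, the linearized loop is exponentially stable when zeros are delivered in place of replayed samples. Suppose that the anomaly-free linearization is exponentially stable and each frame contains one anomaly of bounded duration. Then Assumption 3 holds for all sufficiently long frames.

### D. Problem statement

Let $E(t)=\sum_{k\le t}|x(k)|^2$. A trajectory is called *resilient* if it is bounded and $E(t)/t\to0$. The objectives are:

1. to decide when trajectories are resilient;
2. to find the rate at which $E(t)/t$ decays.

**Remark 1.** Convergence of $x(k)$ is too much to ask. Since $\sum1/h=\infty$, the block $Y_0$ is almost surely replayed infinitely often with each $\omega$. For $\varepsilon=0$, convergence to zero would force $f_\omega(0,Y_0)=0$ for every $\omega$. Apart from this degenerate case, the asymptotic stability sought in [1] is unattainable in the present model, however short the anomalies are.

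## III. Construction of the Resilience Indices

An *echo matrix* is a product $A_{\omega_k}\cdots A_{\omega_1}B_{\omega_0}$ with $k\ge0$. It gives the linearized response, $k$ frames later, to one replayed block. Let $\Gamma_k$ be this product with i.i.d. indices, and put $\bar A=\mathbb EA_h$, $\bar B=\mathbb EB_h$ and $J=(I-\bar A)^{-1}$. By Assumption 3, the inverse exists and the following series converge:

$$G=\sum_{k\ge0}\mathbb E\Gamma_k=J\bar B,\qquad \mathcal K(N)=\sum_{k\ge0}\mathbb E\,\Gamma_k^TN\Gamma_k.\tag{4}$$

The three indices are:

- the *mean index* $\sigma_1$, the largest real part of an eigenvalue of $G$;
- the *energy index* $\sigma_2$, the spectral radius of $\mathcal K$ on symmetric matrices;
- the *peak index* $\sigma_\infty$, the joint spectral radius of the bounded set of echo matrices.

Thus $\sigma_\infty=\lim_m\sup|\Pi|^{1/m}$, where $\Pi$ ranges over products of $m$ echo matrices. Set

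$$\beta=\max\{\sigma_2,\ 2\sigma_1-1\}.\tag{5}$$

Besides basic martingale theory, three standard facts will be used.

**(F1)** If a bounded set of matrices has joint spectral radius below one, there is a norm in which their induced norms are at most some $s<1$ (Rota–Strang; see [18]).

**(F2)** A linear map on symmetric matrices that preserves positive semidefiniteness has an eigenvector $N\succeq0$, $N\ne0$, for its spectral radius [19].

**(F3)** Fix $l\ge1$, and let $X_h\in[0,C]$ be $\mathfrak F_{h+l}$-measurable. Almost surely, $\sum X_h$ and $\sum\mathbb E_hX_h$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one. For $l=1$ this is Lévy's form of the Borel–Cantelli lemma [20]. The general case follows by splitting into residue classes modulo $l$.

Define
$$S_h=\sum_{j\le h}Y_j,\qquad Q_h=\sum_{j\le h}|Y_j|^2,\qquad D_h=|Y_{h-1}|^2+\frac{Q_{h-1}}h.$$
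Then
$$E(t_{h+1})\le Q_h\le3E(t_{h+1}),\qquad D_h=\mathbb E_{h-1}\big(|Y_{h-1}|^2+|Y_{U_h}|^2\big).$$
The first tool is a Lyapunov functional on the whole record.

**Lemma 1.** Let $b>\beta$. There are quadratic functions $W_h$ of $Y_0,\dots,Y_h$, with $cQ_h\le W_h\le CQ_h$, that have the following property. If an adapted sequence in $\mathbb R^d$ satisfies

$$Y_h=A_hY_{h-1}+B_hY_{U_h}+e_h\tag{6}$$

at some $h\ge2$, then

$$\mathbb E_{h-1}W_h\le\Big(1+\frac bh+\frac C{h^2}\Big)W_{h-1}-cD_h+C\,\mathbb E_{h-1}|e_h|^2.\tag{7}$$

The constants depend only on $b$ and the law of $(A_h,B_h)$.

**Proof:** Fix $b'\in(\beta,b)$. In Steps 1–3, take $e_h=0$.

*Step 1: Energy.* Let $N=\sum_{m\ge0}(b')^{-m}\mathcal K^m(I)$, so that $N\succeq I$ and $\mathcal K(N)\preceq b'N$. By Assumption 3, the equation $P=N+\mathbb EA_h^TPA_h$ has a solution $P\succeq N$, and $\mathbb EB_h^TPB_h=\mathcal K(N)$. Choose $\vartheta\in(b'/b,1)$ and put
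$$W'_h=|Y_h|_P^2+\vartheta\sum_{j<h}|Y_j|_N^2.$$
Since $\mathbb E_{h-1}Y_{U_h}=S_{h-1}/h$, expanding the square gives
$$\mathbb E_{h-1}W'_h-W'_{h-1}\le-(1-\vartheta)|Y_{h-1}|_N^2+\frac{b'}h\sum_{j<h}|Y_j|_N^2+C|Y_{h-1}|\frac{|S_{h-1}|}h.$$
Now use $W'_{h-1}\ge\vartheta\sum_{j<h}|Y_j|_N^2$, the inequality $b\vartheta>b'$, and Young's inequality. For some $c_1>0$,

$$\mathbb E_{h-1}W'_h\le\Big(1+\frac bh\Big)W'_{h-1}-c_1D_h+C\frac{|S_{h-1}|^2}{h^2}.\tag{8}$$

*Step 2: Mean.* Following the corrector method of stochastic approximation [17], set
$$\tilde S_h=S_{h-1}+JY_h=S_h+J\bar AY_h.$$
Let $\xi_h=Y_h-\mathbb E_{h-1}Y_h$, so that $\mathbb E_{h-1}|\xi_h|^2\le CD_h$. From $\tilde S_h-\tilde S_{h-1}=J(Y_h-\bar AY_{h-1})$ one gets

$$\tilde S_h=\Big(I+\frac Gh\Big)\tilde S_{h-1}-\frac1hGJ\bar AY_{h-1}+J\xi_h.\tag{9}$$

Because $2\sigma_1<1+b'$, there is $H\succ0$ with $HG+G^TH\preceq(1+b')H$. Hence
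$$\mathbb E_{h-1}|\tilde S_h|_H^2\le\Big(1+\frac{1+b'}h+\frac C{h^2}\Big)|\tilde S_{h-1}|_H^2+CD_h.$$
For $W''_h=|\tilde S_h|_H^2/(h+1)$, this yields

$$\mathbb E_{h-1}W''_h\le\Big(1+\frac{b'}h+\frac C{h^2}\Big)W''_{h-1}+\frac{CD_h}h.\tag{10}$$

*Step 3: Combination.* Put $W_h=W'_h+\kappa W''_h$. It is comparable to $Q_h$, since $|S_h|^2\le(h+1)Q_h$.

The last term of (8) is at most $CW''_{h-1}/h+CD_h/h^2$. Choose $\kappa$ so large that $\kappa(b-b')W''_{h-1}/h$ absorbs the first of these two terms. The remaining errors satisfy
$$\frac{CD_h}h\le\frac{c_1}2D_h+\frac{C'W_{h-1}}{h^2},$$
because $D_h\le CW_{h-1}$. This proves (7) when $e_h=0$.

*Step 4: Perturbation.* Adding $e_h$ to $Y_h$ changes $W_h$ by at most
$$C|e_h|\Big(|Y_{h-1}|+|Y_{U_h}|+\frac{|S_{h-1}|}h\Big)+C|e_h|^2.$$
The conditional second moment of the bracket is at most $CD_h$. Young's inequality gives (7) with a smaller $c$. $\square$

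The second tool shows that a bounded trajectory eventually realizes every echo of every recorded block. Let $\mathcal Y$ be the closure of $\{Y_h:h\ge0\}$. For a word $w=(w_0,\dots,w_k)\in\Omega^{k+1}$, put
$$\Phi_w(z,y,z')=f_{w_k}\big(\cdots f_{w_1}(f_{w_0}(z,y),z')\cdots,z'\big).$$

**Lemma 2.** Let $\varepsilon=0$. Almost surely on the event that $\mathcal Y$ is bounded, each word $w$ admits $z,z'$ with $\Phi_w(z,\mathcal Y,z')\subset\mathcal Y$. If also $Q_h/h\to0$, one may take $z=z'=0$.

**Proof:** There are countably many words, so fix one. Let $\mu_h$ be the empirical distribution of $Y_0,\dots,Y_{h-1}$. Call a product $O\times O'$ of open rational balls *frequent* if
$$\sum_hh^{-1}\mathbf 1\{Y_{h-1}\in O\}\,\mu_h(O')^k=\infty.$$

For $j<h$, consider the event that all of the following hold:

- $Y_{h-1}\in O$ and $U_h=j$;
- $(\omega_h,\dots,\omega_{h+k})=w$;
- $U_{h+i}<h$ and $Y_{U_{h+i}}\in O'$ for $1\le i\le k$.

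Given $\mathfrak F_{h-1}$, its probability is at least a constant times the $h$th term of the series. By (F3), almost surely, it occurs infinitely often for every $j$ and every frequent product.

Suppose that $\mathcal Y$ is compact. Then some $(z,z')\in\mathcal Y^2$ has the property that every rational product containing it is frequent. Otherwise, finitely many nonfrequent products cover $\mathcal Y^2$. Partition $\mathcal Y$ into $m$ cells so small that each product of two cells lies in a member of this cover. For each $h$, take the cell of $Y_{h-1}$ and a cell of $\mu_h$-mass at least $1/m$. This pair contributes at least $m^{-k}/h$ to one of finitely many convergent series, a contradiction.

If $Q_h/h\to0$, the point $(0,0)$ has this property. Indeed, for balls containing the origin, $\mu_h(O')\to1$, and $Y_{h-1}\in O$ for a set of $h$ of density one.

Now shrink the balls to $z$ and $z'$. By continuity, the blocks $Y_{h+k}$ produced by the events above approach $\Phi_w(z,Y_j,z')$. This point therefore lies in $\mathcal Y$. Taking closures over $j$ finishes the proof. $\square$

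## IV. Resilience Quantification under Random Replay

### A. Uncertain nonlinear loops

The *echo system* is the delay-free switched system

$$y^+=g(y),\qquad g\in\mathcal F=\{f_\omega(\cdot,0),\ f_\omega(0,\cdot):\omega\in\Omega\}.\tag{11}$$

Let $\mathcal D$ be the set of points from which every orbit of (11) tends to zero. Write $Q^\circ=Q_{h_0-1}$ for the energy of the initial blocks.

**Theorem 1.** Let Assumptions 1–3 hold.

(a) Suppose that $\max\{\sigma_1,\sigma_2,\sigma_\infty\}<1$. Then $\mathcal D$ contains a neighborhood of the origin. For every compact $K\subset\mathcal D$ and every $b\in(\beta,1)$, there are $\varepsilon_0,R,C>0$, independent of $h_0$, such that

$$\mathbb P\Big\{\sup_k|x(k)|\le R\ \text{ and }\ E(t)=O(t^b)\Big\}\ge1-C\,\frac{Q^\circ+\sqrt{Q^\circ}}{\sqrt{h_0}}\tag{12}$$

whenever $\varepsilon\le\varepsilon_0$ and all initial blocks lie in $K$.

(b) Let $\varepsilon=0$, with no condition on the indices. Suppose that some initial block has an unbounded orbit under (11) whose first map is of the form $f_\omega(0,\cdot)$. Then the trajectory is almost surely not resilient.

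**Proof:** An isolated echo contracts. The state can therefore leave a suitable compact set only if a large block is replayed while the plant is already far from the origin. The proof shows that such a collision is unlikely ever to happen. The case $Q^\circ=0$ is trivial and is excluded.

**Part 1:** A Lyapunov function for isolated echoes

By (F1) and Assumption 3, there is a norm in which an echo matrix with $k$ factors $A_\omega$ has norm at most $\min\{s,C\alpha^k\}$, where $s<1$. This is at most $\theta_*^{k+1}$ for some $\theta_*\in(\alpha,1)$.

Every product of $m$ matrices from $\{A_\omega,B_\omega\}$ is a product of echo matrices times a product of matrices $A_\omega$. Its norm is therefore at most $C\theta_*^m$. By (F1) again and differentiability, there are a norm $\|\cdot\|$, an open ball $O$ of that norm about the origin, and $\theta_0<1$ such that
$$\|g(y)\|\le\theta_0\|y\|\qquad(y\in O,\ g\in\mathcal F).$$
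In particular, $O\subset\mathcal D$.

Fix $\theta\in(\theta_0,1)$. With $\mathcal F^m$ denoting the compositions of $m$ maps, define
$$V(y)=\sup_{m\ge0}\ \max_{g\in\mathcal F^m}\theta^{-m}|g(y)|.$$
Then $V(y)\ge|y|$, and $V(g(y))\le\theta V(y)$ for $g\in\mathcal F$. The sublevel sets of $V$ are compact subsets of $\mathcal D$.

Let $K'\subset\mathcal D$ be compact. The space $K'\times\mathcal F^{\mathbb N}$ is compact, and $O$ is open and invariant. Hence all compositions of some fixed length map $K'$ into $O$. They also map a compact neighborhood of $K'$ into $O$.

On this neighborhood, $|g(y)|\le C\theta_0^m|y|$ for all $g\in\mathcal F^m$, so only boundedly many $m$ matter in the definition of $V$. Thus $V$ is Lipschitz there and satisfies $V(y)\le C|y|$. Apply this first to $K'=K$ and fix $R>\max_KV$. Then apply it to $K'=\{V\le R\}$.

Put $r_h=V(Y_h)$. Compare (3) with $f_{\omega_h}(Y_{h-1},0)$ if $r_{h-1}\ge r_{U_h}$, and with $f_{\omega_h}(0,Y_{U_h})$ otherwise. The Lipschitz bounds give $\theta'<1$, $C_0>0$ and small $\delta,\varepsilon_0>0$ such that

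$$r_h\le\theta'\max\{r_{h-1},r_{U_h}\}+C_0\min\{r_{h-1},r_{U_h}\}\tag{13}$$

whenever the maximum is at most $R$ and the minimum is at most $\delta$. Reduce $\delta$ so that $\theta'R+C_0\delta\le R$.

Call frame $h$ a *collision* if $\min\{r_{h-1},r_{U_h}\}>\delta$. Modify the process by setting $Y_h=0$ at each collision, and by setting the uncertainty to zero after the first one. The modified process is adapted, stays in $\{V\le R\}$ and always satisfies (13). It equals the true process if no collision occurs. Parts 2 and 3 concern the modified process.

**Part 2:** Large blocks are rare

Fix $\theta_1\in(\theta',1)$. By (13), either $r_h\le\theta_1\max\{r_{h-1},r_{U_h}\}$, or the minimum is at least $(\theta_1-\theta')/C_0$ times the maximum. In the second case, $r_h\le C\min\{r_{h-1},r_{U_h}\}$. For $p\ge4$ it follows that
$$r_h^p\le\theta_1^p\,(r_{h-1}^p+r_{U_h}^p)+Cr_{h-1}^{p-2}r_{U_h}^2.$$
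Put $\nu=2\theta_1^p$, and choose $p$ so large that

$$3\nu\le\min\{b,1-b\},\qquad p(1-b)\ge4.\tag{14}$$

Define
$$D'_h=r_{h-1}^p+\frac1h\sum_{j<h}r_j^p,\qquad X_h=r_h^p+\sum_{j\le h}r_j^p.$$
Since $\mathbb E_{h-1}r_{U_h}^2\le CQ_{h-1}/h$, Young's inequality gives
$$\mathbb E_{h-1}r_h^p\le\nu D'_h+C(Q_{h-1}/h)^{p/2}.$$
Also $X_h-X_{h-1}=2r_h^p-r_{h-1}^p$ and $\nu\le1/3$. Therefore

$$\mathbb E_{h-1}X_h\le\Big(1+\frac{3\nu}h\Big)X_{h-1}-\nu D'_h+C\Big(\frac{Q_{h-1}}h\Big)^{p/2}.\tag{15}$$

Write the modified process in the form (6). For any $\varepsilon_1>0$, after reducing $\varepsilon_0$, there is $C_1$ such that
$$|e_h|^2\le\varepsilon_1\big(|Y_{h-1}|^2+|Y_{U_h}|^2\big)+C_1\big(r_{h-1}^p+r_{U_h}^p\big).$$
Near the origin, this follows from differentiability. Away from the origin, including at collisions, it holds because $e_h$ is bounded. Hence $\mathbb E_{h-1}|e_h|^2\le\varepsilon_1D_h+C_1D'_h$.

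Take $\varepsilon_1$ so small that its contribution to (7) uses at most half of the term $-cD_h$. Put $L_h=W_h+\kappa'X_h$, with $\kappa'$ so large that $-\kappa'\nu D'_h$ absorbs the contribution of $C_1$. Since $D_h\ge Q_{h-1}/h$ and $p>2$, there is $q_*\in(0,1]$ such that

$$\mathbb E_{h-1}L_h\le\Big(1+\frac bh+\frac C{h^2}\Big)L_{h-1}\quad\text{whenever }\ \frac{Q_{h-1}}h\le q_*.\tag{16}$$

Moreover, $X_{h_0-1}$ and $L_{h_0-1}$ are at most $CQ^\circ$, because $r_j\le R$.

**Part 3:** Probability of a collision

For $q\in(0,q_*]$, define the stopping time
$$\zeta=\inf\Big\{h\ge h_0-1:\ Q_h>qh_0\Big(\frac{h+1}{h_0}\Big)^b\Big\}.$$
On the $\mathfrak F_{h-1}$-measurable event $\{\zeta\ge h\}$,

$$Q_{h-1}/h\le q\,(h/h_0)^{b-1}.\tag{17}$$

The product of the factors in (16), from $h_0$ to $h$, is at most $C((h+1)/h_0)^b$. Dividing $L_h$ by this product and stopping at $\zeta$ gives a nonnegative supermartingale. At a finite $\zeta$, its value is at least $cqh_0$. Thus

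$$\mathbb P\{\zeta<\infty\}\le\frac{CQ^\circ}{qh_0}.\tag{18}$$

Let $u_h=\mathbb E[X_h;\zeta\ge h]$ and $d_h=\mathbb E[D'_h;\zeta\ge h]$. By (14), (15) and (17),
$$u_h\le\Big(1+\frac{3\nu}h\Big)u_{h-1}-\nu d_h+Cq^2(h/h_0)^{-2}.$$
Divide by $\prod_{j=h_0}^h(1+3\nu/j)$, which lies between $1$ and $C(h/h_0)^{3\nu}$, and sum over $h$. This gives

$$\sum_{h\ge h_0}(h/h_0)^{-3\nu}d_h\le C(Q^\circ+q^2h_0).\tag{19}$$

Given $\mathfrak F_{h-1}$, the probability of a collision in frame $h$ is at most
$$\mathbf 1\{r_{h-1}>\delta\}\,\frac{CQ_{h-1}}{\delta^2h}\le CD'_h\,\frac{Q_{h-1}}h.$$
Since $b-1\le-3\nu$, it follows from (17)–(19) that
$$\mathbb P\{\zeta<\infty\text{ or a collision occurs}\}\le C\Big(\frac{Q^\circ}{qh_0}+qQ^\circ+q^3h_0\Big).$$
Choose $q=q_*\min\{1,\sqrt{Q^\circ}\}/\sqrt{h_0}$. The right side is then at most $C(Q^\circ+\sqrt{Q^\circ})/\sqrt{h_0}$. Outside this event, the true process satisfies $|Y_h|\le R$ for all $h$ and $Q_h=O(h^b)$. This proves (a).

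**Part 4:** The converse

An orbit of (11) that begins with some $f_\omega(0,\cdot)$ reaches each of its points through a composition of maps $\Phi_w(0,\cdot,0)$. By Lemma 2, almost surely on the event of resilience, these maps preserve the bounded set $\mathcal Y$. This set contains the initial blocks. Under the hypothesis of (b), resilience therefore has probability zero. $\square$

**Remark 2.** For fixed $h_0$, the bound (12) tends to one as the initial record shrinks. It also covers large transients. If an anomaly-free trajectory decays exponentially and its blocks lie in $\mathcal D$, then $Q^\circ$ is bounded independently of $h_0$. The probability of resilience then tends to one as the first anomaly is postponed, even though the transient remains available for replay forever.

### B. The sharp boundary for linear loops

For linear loops, the three conditions give resilience with probability one, and each of them is necessary up to equality.

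**Theorem 2.** Let Assumptions 1–3 hold, let $F$ be linear, and put $\sigma=\max\{\sigma_1,\sigma_2,\sigma_\infty\}$. There is a proper subspace $\mathcal X\subset\mathbb R^d$ for which the following statements hold.

(a) If $\sigma<1$, there is $\varepsilon_0>0$ such that the trajectory is almost surely resilient for every initial record and every uncertainty with $\varepsilon\le\varepsilon_0$.

(b) If $\sigma>1$, $\varepsilon=0$ and $Y_0-Y_1\notin\mathcal X$, then $\sup_k|x(k)|=\infty$ almost surely.

(c) If $\sigma<1$, $\varepsilon=0$ and $Y_0-Y_1\notin\mathcal X$, then

$$\lim_{t\to\infty}\frac{\ln E(t)}{\ln t}=\beta\qquad\text{almost surely.}\tag{20}$$

(d) If $\varepsilon=0$, then for any values of the indices and any $b>\beta$, $E(t)=O(t^b)$ almost surely. Moreover, for $h\ge h_0$ and $\rho>0$,

$$\mathbb P\Big\{\max_{k\le t_h}|x(k)|\ge\rho\Big\}\le\frac{CQ^\circ}{\rho^2}\Big(\frac h{h_0}\Big)^b.\tag{21}$$

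The linear map from initial records to $Y_0-Y_1$ is onto. The records excluded in (b) and (c) therefore form a proper subspace.

**Proof:** Sufficiency follows from Theorem 1 by scaling. Necessity needs a separate argument for each index.

**Part 1:** Upper bounds

Let $\sigma<1$. Part 1 of the proof of Theorem 1 shows that $\mathcal D=\mathbb R^d$. Apply Theorem 1(a) with $K$ the unit ball and some $b\in(\beta,1)$.

Multiplying $(x,y,\eta)$ by a positive constant preserves (1), (2) and Assumption 1. It also preserves the event that $x$ is bounded and $E(t)=O(t^b)$. Letting the constant tend to zero in (12) shows that this event has probability one. This proves (a).

From now on, $\varepsilon=0$. By Lemma 1,
$$W_h\Big/\prod_{j=h_0}^h\Big(1+\frac bj+\frac C{j^2}\Big)$$
is a nonnegative supermartingale. It is almost surely bounded, and $\mathbb EQ_{h-1}\le CQ^\circ(h/h_0)^b$. Together with Markov's inequality, this proves (d).

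Write $v=Y_0-Y_1$, and let $\mathcal B$ be the event that the trajectory is bounded.

**Part 2:** The peak index

Let $\Gamma$ be the echo matrix of a word $w$. By linearity,
$$\Phi_w(z,y,z')-\Phi_w(z,y',z')=\Gamma(y-y').$$
By Lemma 2, almost surely on $\mathcal B$, every echo matrix maps the bounded set $\mathcal Y-\mathcal Y$ into itself. Thus $\mathbb P(\mathcal B)>0$ forces $v$ to lie in the subspace
$$\mathcal X_\infty=\{z:\ \sup_\Pi|\Pi z|<\infty\},$$
where $\Pi$ ranges over all products of echo matrices. If $\sigma_\infty>1$, these products are unbounded, so $\mathcal X_\infty$ is proper.

**Part 3:** The energy index

By (F2), choose $N\succeq0$, $N\ne0$, with $\mathcal K(N)=\sigma_2N$. Suppose that $Nv\ne0$. The claim is that

$$Q_h\ge h^{\sigma_2-o(1)}\quad\text{almost surely on }\mathcal B.\tag{22}$$

This is immediate if $\sigma_2=0$, so fix $0<s<s'<\sigma_2$. Let $m_h=S_h/(h+1)$ and
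$$\Delta_h=\sum_{j\le h}|Y_j-m_h|_N^2.$$
Then $\Delta_h\le CQ_h$ and
$$\Delta_h-\Delta_{h-1}=\frac h{h+1}|Y_h-m_{h-1}|_N^2,\qquad\Delta_1=\tfrac12|v|_N^2>0.$$
The partial sums of $\mathcal K(N)$ increase to $\sigma_2N$ and vanish on $\ker N$. Hence there is $l$ such that

$$\sum_{k<l}\mathbb E\,\Gamma_k^TN\Gamma_k\succeq s'N.\tag{23}$$

Condition on $\mathfrak F_h$, on $\omega_{h+1},\dots,\omega_{h+l}$, and on the event $\{U_{h+1},\dots,U_{h+l}\le h\}$. This event is independent of the other conditioning, and its probability tends to one. The replayed blocks $Y_{U_{h+i}}$ are now independent draws from $Y_0,\dots,Y_h$. Furthermore,
$$Y_{h+l}-m_{h+l-1}=z+\sum_{i=1}^l\big(A_{h+l}\cdots A_{h+i+1}B_{h+i}+O(1/h)\big)Y_{U_{h+i}},$$
where $z$ and the matrices $O(1/h)$ are fixed by the conditioning.

The second moment of this sum in the seminorm $|\cdot|_N$ is at least the sum of the variances of its terms. Remove the $O(1/h)$ matrices by means of
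$$|u+u'|_N^2\ge(1-h^{-1/2})|u|_N^2-h^{1/2}|u'|_N^2.$$
Averaging over the $\omega$'s and using (23) gives, on $\mathcal B$,

$$\mathbb E_h(\Delta_{h+l}-\Delta_{h+l-1})\ge(s'-o(1))\frac{\Delta_h}h-O(h^{-3/2}).\tag{24}$$

For each integer $\rho$, apply (F3) to the nonnegative bounded variables
$$(\Delta_{h+l}-\Delta_{h+l-1})\,\mathbf 1\{\max_{j\le h}|Y_j|\le\rho\}.$$
Put $I_h=\sum_{j=1}^h\Delta_j/j$, which diverges because $\Delta_j\ge\Delta_1>0$. Almost surely on $\mathcal B$, (24) gives $\Delta_{h+l}\ge(s'-o(1))I_h$.

On $\mathcal B$ one also has $\Delta_{h+l}-\Delta_h=O(1)$. Hence eventually $\Delta_h\ge sI_h$, and so $I_h\ge(1+s/h)I_{h-1}$. Therefore $\Delta_h\ge ch^s$. Letting $s\uparrow\sigma_2$ proves (22).

**Part 4:** The mean index

Suppose that $2\sigma_1-1>\sigma_2$. Choose a nonzero complex row vector $\ell$ with $\ell G=\lambda\ell$ and $\operatorname{Re}\lambda=\sigma_1>1/2$. Suppose that $\ell v\ne0$. The claim is that

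$$\liminf_hQ_h/h^{2\sigma_1-1}>0\quad\text{almost surely.}\tag{25}$$

Consider any adapted sequence with $\mathbb EQ_j<\infty$ that obeys (6), with $e_h=0$, for all $h>j\ge1$. Lemma 1 with $b=2\sigma_1>\beta$ gives, after telescoping,

$$\sum_{h>j}(h/j)^{-2\sigma_1}\,\mathbb ED_h\le C\,\mathbb EQ_j.\tag{26}$$

Let $\pi_{j,h}=\prod_{i=j+1}^h(1+\lambda/i)$. Its modulus is comparable to $(h/j)^{\sigma_1}$, uniformly in $h\ge j$. By (9),
$$\frac{\ell\tilde S_h}{\pi_{j,h}}=\ell\tilde S_j+\sum_{i=j+1}^h\frac{\ell J\xi_i}{\pi_{j,i}}-\sum_{i=j+1}^h\frac{\lambda\ell J\bar AY_{i-1}}{i\,\pi_{j,i}}.$$
By (26), the first sum is a martingale whose second moment is at most $C\mathbb EQ_j$. By (26) and the Cauchy–Schwarz inequality, the $L^2$ norms of the terms of the second sum add up to at most $C(\mathbb EQ_j/j)^{1/2}$. The left side therefore has an almost-sure limit $Z_j$, and

$$\mathbb E|Z_j-\ell\tilde S_j|^2\le C\,\mathbb EQ_j,\qquad|\mathbb E(Z_j-\ell\tilde S_j)|\le C(\mathbb EQ_j/j)^{1/2}.\tag{27}$$

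In particular, $Z=\lim_h\ell\tilde S_h/\pi_{1,h}$ exists for the true trajectory. It remains to show that $Z\ne0$.

Apply (27) to the *impulse solution*, which is zero before frame $j$ and equals $B_jv$ at frame $j$. For this solution, $Q_j\le C|v|^2$ and $\mathbb E\,\ell\tilde S_j=\ell Gv=\lambda\ell v\ne0$. Hence there is $c_2>0$ such that, for all large $j$,

$$\mathbb P\{Z_j\ne0\}\ge\frac{|\mathbb EZ_j|^2}{\mathbb E|Z_j|^2}\ge c_2.\tag{28}$$

Return to the true trajectory and fix a large $h$. Let $\iota$ be the first $j>h$ with $U_j\in\{0,1\}$. It is almost surely finite, since $\sum2/j=\infty$. Replace $U_\iota$ by $1-U_\iota$, and leave all other draws unchanged. This operation preserves the conditional law given $\mathfrak F_h$.

Up to sign, the two resulting trajectories differ by the impulse solution started at $\iota$. Given $\mathfrak F_h$ and $\iota=j$, the variable $\omega_j$ and all later draws keep their original law. By (28), the two values of $Z$ differ with conditional probability at least $c_2$. When they differ, at least one is nonzero. Thus
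$$\mathbb P\{Z\ne0\mid\mathfrak F_h\}\ge c_2/2.$$
As $h\to\infty$, the left side tends almost surely to $\mathbf 1\{Z\ne0\}$. Hence $Z\ne0$ almost surely. Since $|\tilde S_h|^2\le ChQ_h$, (25) follows.

**Part 5:** Conclusion

If $\sigma_\infty>1$, take $\mathcal X=\mathcal X_\infty$. Part 2 then proves (b).

Otherwise, take $\mathcal X=\ker N$ if $\beta=\sigma_2$, and $\mathcal X=\{z\in\mathbb R^d:\ell z=0\}$ if $\beta>\sigma_2$. For $v\notin\mathcal X$, Parts 3 and 4 give $Q_h\ge h^{\beta-o(1)}$ almost surely on $\mathcal B$.

If $\sigma_1>1$ or $\sigma_2>1$, then $\beta>1$, whereas $Q_h=O(h)$ on $\mathcal B$. So $\mathbb P(\mathcal B)=0$, which completes (b). If $\sigma<1$, then $\mathbb P(\mathcal B)=1$ by (a), and the lower bound matches (d). This proves (c). $\square$

**Remark 3.** Inequality (21) addresses the survival question of [1] even when resilience fails. For any $b>\beta$ and any fixed confidence level, the state stays below a large level $\rho$ for at least a constant times $h_0(\rho^2/Q^\circ)^{1/b}$ frames. When $\beta$ is small, an almost surely unbounded loop can look safe in every simulation of practical length.

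**Remark 4.** The boundary need not deteriorate with the number of subsystems. Suppose that
$$F(x,y)=(I\otimes F_0+L\otimes F_1)x+(I\otimes F_2+L\otimes F_3)y,$$
and that each anomaly affects all subsystems at the same samples. A Schur decomposition of $L$ makes all $A_\omega,B_\omega$ simultaneously block triangular.

Each index is then the maximum of its values on the diagonal blocks. This is clear for $\sigma_1$ and standard for $\sigma_\infty$ [18]. For $\sigma_2$, the Cauchy–Schwarz inequality bounds the contribution of each mixed pair of blocks. The test therefore reduces to one subsystem-sized problem for each eigenvalue of $L$.

## V. Examples

Consider the loop
$$x(k+1)=ax(k)-\gamma y(k).$$
Let the first sample of each frame be replayed, so that $t_d=1$ and $t_r=T-1\ge1$. Complex $a,\gamma$ are allowed. They describe two coupled real subsystems.

Put $a_c=a-\gamma$ and $\varrho=a\,a_c^{T-1}$, and suppose that $|a_c|<1$. Assumption 3 is the condition $|\varrho|<1$. With zeros delivered at later anomalies, replaying a unit sample produces the response $-\gamma\psi$, where
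$$\psi(mT+j)=\varrho^ma_c^j,\qquad m\ge0,\ 0\le j<T.$$

The matrix $B_\omega$ reads the entry of a block at phase $\varphi$. As the age $k$ of an echo and the phase $\varphi$ vary, each value $\psi(j)$ is read exactly once. Consequently,

$$\sigma_1=\max\Big\{0,\ \operatorname{Re}\frac{-\gamma(1-a_c^T)}{T(1-a_c)(1-\varrho)}\Big\},$$

$$\sigma_2=\frac{|\gamma|^2(1-|a_c|^{2T})}{T(1-|a_c|^2)(1-|\varrho|^2)},\qquad\sigma_\infty=|\gamma|.\tag{29}$$

For an anomaly-free initial record with $x(0)\ne0$, the first $T$ entries of $Y_0-Y_1$ have a nonzero sum. This places $Y_0-Y_1$ outside $\mathcal X$ in every case of Table I.

**Table I.** Indices from (29) and almost-sure outcomes from Theorem 2

| Case | $a$ | $\gamma$ | $t_r$ | $\sigma_1$ | $\sigma_2$ | $\sigma_\infty$ | Outcome |
|---|---|---|---|---|---|---|---|
| 1 | 1.5 | 0.9 | 1 | 0 | 2.90 | 0.9 | unbounded |
| 2 | 1.5 | 0.9 | 2 | 0 | 0.57 | 0.9 | resilient |
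| 3 | 1.5 | 1.2 | any | 0 | $<1$ | 1.2 | unbounded |
| 4 | $1-4\mathrm i\delta$ | $(1-6\mathrm i)\delta$ | 1 | $2.2+O(\delta)$ | $O(\delta)$ | $O(\delta)$ | unbounded for small $\delta>0$ |

### A. The minimal resting time

For $a=1.5$ and $\gamma=0.9$, the loop is resilient exactly when $t_r\ge2$. At $t_r=2$, the time-averaged energy decays with exponent $1-\sigma_2\approx0.43$.

With zeros in place of replayed data, $t_r=1$ would suffice. An attacker who chooses the lags deliberately can instead replay one value $w$ repeatedly, drive the peak toward $-\gamma w/(1-\varrho)$, and repeat with the new peak. This diverges for every $t_r\le5$. Random replay thus has its own threshold, different from those of zero substitution and of worst-case replay.

### B. Failure of the peak and mean conditions

In Case 3, no resting time gives boundedness, although $E(t)/t\to0$ by Theorem 2(d). Every peak is eventually replayed and amplified. Here $\beta=\sigma_2=O(1/T)$, so a long rest makes the growth slow but does not stop it. The compensation of an anomaly by a sufficiently long rest, proposed in [1], therefore does not carry over to the present model.

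In Case 4, both the energy and the peak of each echo are small. The instability comes from the mean of the record, which the coupled loop amplifies. Cases 1, 3 and 4 show that none of the three conditions follows from the other two.

### C. A nonlinear loop

Take the plant $x(k+1)=1.5x(k)+x(k)^2+u(k)$ with the canceling controller $u=-0.9y-y^2$. Use the same anomalies, with $t_r\ge2$. Without anomalies the loop is globally exponentially stable, and its linearization satisfies the three conditions. Theorem 1(a) applies to every transient whose blocks lie in $\mathcal D$.

However, replaying a value $w$ into the resting plant produces $-0.9w-w^2$. The iterates of this map diverge when $|w|>1.9$, and they occur along an orbit of (11). By Theorem 1(b), resilience has probability zero if $|x(0)|>1.9$. This holds however long the resting time is and however late the anomalies begin.

## VI. Conclusions

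For sampled linear interconnected loops that tolerate zero substitution, uniformly random replay has a sharp almost-sure resilience boundary for generic initial records: the mean, energy and peak indices must all stay below one. Inside this boundary, the time-averaged energy follows an explicit power law. For nonlinear loops with small relative uncertainty, the same indices and the domain of attraction of the echo system give resilience with a quantified probability.

Several cases are not settled here. The critical case $\sigma=1$ remains open, and the necessity of the mean and energy conditions is proved only for linear loops. Theorem 1 does not decide the case of echo orbits that are bounded but do not converge. Nonuniform lags, persistent disturbances, and adaptive laws without exponential stability, such as the estimator of [1], are left for future research.
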